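# OPTIMAL EXPONENTS FOR CERTIFYING CONFORMAL COVERAGE UNDER COVARIATE SHIFT WITH HÖLDER SCORE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibration weights can appear stable and well balanced while the resulting prediction set undercovers. We determine how tightly target coverage can be certified from data. The covariates have an arbitrary law on $[0,1]^d$. We assume a density ratio bounded above and below and conditional score distribution functions that are $\beta$-Hölder, with known constants, $\beta\le1$, and $s=\beta/d<1/2$. We construct a finite-sample certificate that is valid throughout this model. It shrinks when the ratio happens to be $\gamma$-Hölder or the score distribution $\beta'$-Hölder, where these exponents are at most one, or infinite for constant functions. Without knowledge of $\gamma$ or $\beta'$, its radius is $n^{-\rho}$ up to logarithms, where
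$$\rho=\min\left\{\frac12,\ s\max\left(1+2\min\{\gamma/d,1/4\},\ \frac{1+2\min\{\beta'/d,1/4\}}{1+2s}\right)\right\}.$$
No certificate valid throughout the model has a better exponent, even if it uses the responses and is designed for the given $\gamma,\beta'$. The same exponent governs the overcoverage of valid thresholds. Capped at $1/2$, it is $s$ in the worst case and $3s/2$ without shift. It becomes $2s$ without shift when the covariate density is also bounded. The two kinds of smoothness add in the error bound of our estimator, but only the more useful one counts toward the certified radius.

## 1 INTRODUCTION

Weighted conformal prediction retains finite-sample coverage under covariate shift when the density ratio is known (Tibshirani et al., 2019). In practice the correction is learned, by estimating the ratio or by balancing source and target covariates. Its guarantee then contains an error term that the analyst does not observe. A user who needs 90% coverage must decide how much of that coverage the data establish.

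Anonymous (2027) makes this difficulty concrete. That paper bounds the calibration error of balancing weights by their achieved imbalance, sampling terms, and an approximation error. It exhibits a fine-scale shift under which the fitted weights are nearly uniform and coverage converges to 0.86 instead of 0.90. It also notes that its bound cannot certify coverage, because the approximation error is unknown.

A Hölder assumption on the conditional score distribution makes that term computable. However, any bound of this form stays at order $n^{-\beta/d}$ or above when the target density is bounded, even if there is no shift (Proposition 1). The bound must allow the score distribution to change in the gaps between calibration points.

We show that the data can rule out much of what might happen in those gaps. Pairs of unusually close observations carry information about scales far below the typical spacing. Counting them gives an upper confidence limit for the imbalance that the weights leave in the population. The main question is how far this information reaches, since a small, smooth shift can disguise a large, rough one.

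Our contributions are as follows. **(i) An adaptive coverage certificate.** Response-free stratification weights and collision counts give a finite-sample confidence band for the target score distribution. It holds for every covariate law under the known overlap and Hölder bounds, and narrows under additional, unknown smoothness. **(ii) Matching lower bounds.** For Hölder exponents up to one, and for constant ratios or score laws, the band attains the best possible exponent. The proof represents the observable effect of a rough shift as a signed mixture of smooth shifts on irregular designs. **(iii) Thresholds for root-$n$ certification.** Within our range $\beta<d/2$, exponent $1/2$ is unattainable in the worst case, even for a score independent of the covariates. Without shift it is attainable exactly when $\beta\ge d/3$, or when $\beta\ge d/4$ if the covariate density is bounded.

Appendix A compares these results with earlier work and credits the ideas used in the proofs.

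## 2 SETUP AND CERTIFICATION TARGET

### 2.1 Covariate shift and the score model

Let $P$ and $Q$ be the source and target covariate laws on $[0,1]^d$. A conformity score $S=S(X,Y)$ is fixed in advance. Its conditional distribution function is the same in both domains:
$$h_t(x)=\Pr(S\le t\mid X=x),\qquad F(t)=Qh_t=\int h_t\,dQ .$$
The set $\{y:S(x,y)\le q\}$ has target coverage $F(q)$. We observe $2n$ independent source pairs $(X,S)$ and, independently, $n$ target covariates $Z$.

**Assumption 1.** *The function $F$ is continuous. For known constants $B>1$, $L>0$ and $0<\beta\le1$ with $\beta<d/2$, the ratio $r=dQ/dP$ satisfies $1/B\le r\le B$, and*
$$|h_t(x)-h_t(x')|\le L\|x-x'\|^\beta\quad\text{for all }t,x,x'.$$

Write $\mathcal P$ for this model. It places no condition on $P$. Anonymous (2027, Appendix D.3) derives this kind of Hölder condition for residual scores.

Fix $L'\ge L$, $\gamma\in[0,1]\cup\{\infty\}$ and $\beta'\in[\beta,1]\cup\{\infty\}$. The submodel $\mathcal P_{\gamma,\beta'}\subseteq\mathcal P$ requires that $r$ be $\gamma$-Hölder and every $h_t$ be $\beta'$-Hölder, with constant $L'$. The value $\gamma=0$ imposes nothing, and exponent $\infty$ means constant in $x$. Thus $\gamma=\infty$ means no shift, and $\beta'=\infty$ means a pivotal score. Put
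$$s=\frac\beta d,\quad s'=\frac{\beta'}d,\quad g=\frac\gamma d,\quad s_0=\min\{s',\tfrac14\},\quad g_0=\min\{g,\tfrac14\},$$
$$\kappa=\max\left\{1+2g_0,\ \frac{1+2s_0}{1+2s}\right\},\qquad \rho=\min\{\tfrac12,s\kappa\}.\tag{1}$$

### 2.2 Certificates and valid thresholds

Fix a nominal coverage $\tau\in(0,1)$ and $\delta\in(0,1/2)$. A *certificate* is a pair of statistics $(\widehat q,\widehat\Delta)$ such that
$$\Pr\{|F(\widehat q)-\tau|\le\widehat\Delta\}\ge1-\delta\quad\text{for every law in }\mathcal P.$$
A threshold $\widehat q$ is *valid* if $\Pr\{F(\widehat q)\ge\tau\}\ge1-\delta$ for every law in $\mathcal P$. Both may be randomized and may use all the data.

Correctness is always required on the whole of $\mathcal P$. We measure the radius $\widehat\Delta$, or the overcoverage $F(\widehat q)-\tau$, on $\mathcal P_{\gamma,\beta'}$. A procedure can therefore benefit from extra smoothness only to the extent that the data support it.

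## 3 STRATIFIED CALIBRATION WITH A BALANCE CERTIFICATE

### 3.1 Response-free strata and weights

Let $\Phi:[0,1]\to[0,1]^d$ be a space-filling curve with $\|\Phi(u)-\Phi(u')\|\le C_d|u-u'|^{1/d}$ (Milne, 1980). Set $T(x)=\min\Phi^{-1}(x)$. Then
$$|h_t(x)-h_t(x')|\le L_0|T(x)-T(x')|^s,\qquad L_0=LC_d^\beta.\tag{2}$$
Order observations by $T$, breaking ties with independent uniform variables. Let
$$\lambda=\log(20n/\delta),\qquad N=\lfloor n/(30B\lambda)\rfloor .$$
The first $n$ source covariates cut this order into $N$ strata, at ranks $\lfloor in/N\rfloor$ for $1\le i<N$. The other $n$ source observations form the calibration sample.

Suppose stratum $I$ contains $n_I$ calibration points and $m_I$ target points. Define
$$\pi_i=\frac{m_I}{n\,n_I}\quad(X_i\in I),\qquad \widehat F(t)=\sum_{i=1}^n\pi_i\mathbf 1\{S_i\le t\}.\tag{3}$$

### 3.2 Collision statistics

Let $\mathcal D_j$ partition $[0,1]$ into $2^j$ equal intervals, for $1\le j\le j_{\max}=\lceil2\log_2n\rceil$. Write $x\sim_jx'$ when $T(x)$ and $T(x')$ lie in the same interval.

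Within each stratum, take the first four calibration observations $(X_a,S_a)$ and the first two target covariates $Z_1,Z_2$, in sampling order. Put $\iota_a=\mathbf 1\{S_a\le t\}$. Summing over strata, define
$$\begin{aligned}
W_j^+&=\sum_I\big[\mathbf 1\{X_1\sim_jX_2\}+\mathbf 1\{Z_1\sim_jZ_2\}\big],\\
W_j^-&=\sum_I\big[\mathbf 1\{X_1\sim_jZ_2\}+\mathbf 1\{Z_1\sim_jX_2\}\big],\\
V_j(t)&=\sum_I\mathbf 1\{X_1\sim_jX_2\}(\iota_1-\iota_3)(\iota_2-\iota_4).
\end{aligned}$$
The difference $W_j^+-W_j^-$ estimates the squared covariate imbalance remaining inside the strata. The statistic $V_j(t)$ estimates the squared variation of $h_t$ inside them. Their upper confidence limits are
$$\overline A_j=\Big[\big(\sqrt{W_j^+}+\sqrt\lambda\big)^2-\big(\sqrt{W_j^-}-\sqrt\lambda\big)_+^2\Big]_+,\qquad
\overline H_j=\sup_tV_j(t)+(16+\sqrt{8\lambda})\sqrt N .$$

### 3.3 The certified radius

Either limit controls the calibration bias. Define
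$$\begin{aligned}
R_X&=\min_{0\le j_*\le j_{\max}}2L_0\Big\{2^{-j_*s}+\frac{2B}N\sum_{j=1}^{j_*}2^{-js}(2^{j+1}\overline A_j)^{1/2}\Big\},\\
R_S&=\min_{1\le j\le j_{\max}}B\Big\{L_02^{-js}+\frac2N(2^{j+1}\overline H_j)^{1/2}\Big\},\\
\widehat\Delta&=3c_\delta\|\pi\|_2+\min\{R_X,R_S\},\qquad c_\delta=4+\sqrt{\tfrac12\log(12/\delta)}.
\end{aligned}\tag{4}$$
Omitting $R_S$ gives a response-free radius.

**Algorithm 1** Certified calibration

1. Form the strata. If $N=0$, or some stratum has $n_I<4$ or $m_I<2$, use the unweighted $\widehat F$ and set $\widehat\Delta=1$.
2. Otherwise compute $\widehat F$ from (3) and $\widehat\Delta$ from (4).
3. Return $\widehat\Delta$, the threshold $\widehat q=\inf\{t:\widehat F(t)\ge\tau\}$, and the conservative threshold $\widehat q^+=\inf\{t:\widehat F(t)\ge\tau+\widehat\Delta\}$, with $\inf\emptyset=\infty$.

## 4 COVERAGE ANALYSIS

### 4.1 A limit on bounds from empirical balance

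Let a discrepancy $D$ and a seminorm satisfy $|\mu f-\nu f|\le\|f\|D(\mu,\nu)$ for probability laws $\mu,\nu$. Suppose every $[0,1]$-valued $\beta$-Hölder function with constant $L$ is uniformly within $\varepsilon_D$ of a function of seminorm at most $B_D$. These constants make Theorem 1 of Anonymous (2027) applicable throughout $\mathcal P$.

**Proposition 1.** *If $Q$ has Lebesgue density at most $M$, then every probability law $\widehat P_\pi$ supported on $n$ points and every probability law $\widehat Q$ satisfy*
$$B_DD(\widehat P_\pi,\widehat Q)+B_DD(\widehat Q,Q)+2\varepsilon_D\ge c\,n^{-s},$$
*where $c>0$ depends only on $d,\beta,L,M$.*

No choice of kernel or regularization removes this limit.

### 4.2 A finite-sample band and its width

**Theorem 1.** *For every law in $\mathcal P$, there is an event of probability at least $1-\delta$ on which*
$$\sup_t|\widehat F(t)-F(t)|\le\widehat\Delta .$$
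*If the law belongs to $\mathcal P_{\gamma,\beta'}$ and $n\ge2$, the following hold on the same event.*

*(a) The radius satisfies $\widehat\Delta\le C(n^{-1/2}+n^{-s\kappa}\log^2n)$.*

*(b) If $P$ has Lebesgue density at most $M$, then $\widehat\Delta\le Cn^{-\min\{1/2,\,2s,\,s+g\}}\log^2n$.*

*(c) The actual error satisfies $\sup_t|\widehat F(t)-F(t)|\le Cn^{-\min\{1/2,\,s'+g\}}\log n$.*

*The constant $C$ depends only on $d,\beta,L,L',B,\delta$, and in (b) on $M$. The algorithm does not use $\gamma,\beta',L'$ or $M$.*

**Corollary 1.** *On this event, $|F(\widehat q)-\tau|\le\widehat\Delta$ and $\tau\le F(\widehat q^+)\le\tau+2\widehat\Delta$. Hence $(\widehat q,\widehat\Delta)$ is a certificate and $\widehat q^+$ is valid.*

The band is uniform in $t$. It therefore also places the coverage of any other data-dependent threshold $q$, including one from kernel balancing, in $\widehat F(q)\pm\widehat\Delta$.

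### 4.3 Optimality

**Theorem 2.** *Fix $\gamma,\beta'$ and $\eta>0$, and let $\rho$ be as in (1). Every sequence of certificates satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_{\gamma,\beta'}}\Pr\{\widehat\Delta\ge n^{-\rho-\eta}\}\ge1-2\delta .$$
*Every sequence of valid thresholds satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_{\gamma,\beta'}}\Pr\{F(\widehat q)\ge\tau+n^{-\rho-\eta}\}\ge1-\delta .$$

The procedures in Theorem 2 may depend on $\gamma$ and $\beta'$. Algorithm 1 attains all these exponents at once.

**Theorem 3.** *Consider the single law under which $P=Q$ is uniform and $S\sim\mathrm{Unif}(0,2)$ is independent of $X$. Both conclusions of Theorem 2 hold at this law, with $\rho$ replaced by $\min\{1/2,2s\}$.*

Thus the exponent in Theorem 1(b) is optimal whenever $\gamma\ge\beta$ and $M\ge1$.

### 4.4 Consequences

Table 1: Optimal exponents for the certified radius and for valid overcoverage. Each entry is capped at $1/2$. Correctness is required on all of $\mathcal P$ in every row.

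| Additional property of the true law | Exponent | $d=5,\ \beta=1$ |
|---|---|---|
| None | $s$ | $1/5$ |
| Pivotal score | $\max\{s,\,3s/(2+4s)\}$ | $3/14$ |
| $\gamma$-Hölder ratio | $s(1+2g_0)$ | $7/25$ for $\gamma=1$ |
| No shift | $3s/2$ | $3/10$ |
| $\gamma\ge\beta$ and bounded covariate density | $2s$ | $2/5$ |

**Certification is harder than calibration.** The error exponent in Theorem 1(c) involves the sum $s'+g$, whereas (1) takes a maximum. Suppose $s\kappa<1/2$ and $(\gamma,\beta')\ne(0,\beta)$. Then $s\kappa<s'+g$. Over $\mathcal P_{\gamma,\beta'}$, every certificate is therefore polynomially wider in the worst case than the error of $\widehat F$.

**The value of responses.** The response-free radius has exponent $\min\{1/2,s(1+2g_0)\}$. Responses improve on it exactly when the second term defining $\kappa$ exceeds the first. This never happens for $\beta\ge d/4$, even when the score is pivotal.

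**Root-$n$ certification.** The second term defining $\kappa$ never gives $s\kappa\ge1/2$. Hence $\rho=1/2$ exactly when $\beta\ge d/(2+4g_0)$. Without shift, this condition is $\beta\ge d/3$.

## 5 DISCUSSION

Empirical balance describes the calibration points that were observed. A certificate must also account for the population between them, and close pairs supply that information. Their usefulness is limited by heavy clusters of covariates, whose collisions can hide those from a diffuse, rough shift. Smooth variation of the ratio across such clusters conceals still more. These two effects account for the cap $1/4$ and the factor $1+2g_0$ in (1).

The method can also audit a ratio model $w$ that was fitted on independent data and is bounded above and below. Retaining source observations with probability proportional to $w$ replaces $r$ by a multiple of $r/w$ and preserves $h_t$. A correct model then corresponds to the no-shift case.

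**Limitations and future work.** The constants $\beta,L,B$ must be known, and finite smoothness exponents above one are not treated. The bounds identify exponents: the upper bounds contain logarithms and the lower bounds lose $n^{-\eta}$. For bounded densities with $\gamma<\beta$, we do not prove that Theorem 1(b) is sharp. The numerical constants are conservative, and we report no experiments. Using every pair within a stratum is a natural way to tighten the radius in practice.

---

# Supplement

## A RELATED METHODS

**Calibration under shift.** Pournaderi (2026) gives sharp training-conditional bounds for a known ratio. Laghuvarapu et al. (2026) and Anonymous (2027) bound the error of balancing weights, and Choi (2026) confirms balance over a chosen function class. The weights (3) are ordinary post-stratification weights, studied for fixed groups by Bhattacharyya and Barber (2024). Doubly robust calibration (Yang et al., 2024) and recent semiparametric estimators (Gu et al., 2026) have guarantees that depend on nuisance or approximation errors. Our concern is an observable bound on the resulting bias.

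**Honest inference.** Confidence intervals for linear functionals generally cannot adapt to unknown smoothness (Low, 1997). Armstrong and Kolesár (2021) construct optimal intervals for treatment effects conditional on the covariates and treatments. Our gain comes from using the randomness of the design. Bounding an error by estimating a quadratic functional is the idea behind adaptive confidence balls (Robins and van der Vaart, 2006; Deo and Randrianarisoa, 2023). Liu et al. (2020) use related statistics to detect bias in doubly robust estimators, whereas a certificate requires an upper bound on it.

**Distribution testing.** Collision statistics and the masking of light atoms by heavy ones come from closeness testing (Batu et al., 2013; Chan et al., 2014). The factor $3/2$ at the no-shift endpoint already appears in earth mover's distance testing (Do Ba et al., 2011). Stratum-wise statistics and tolerance effects are studied by Canonne et al. (2018, 2022).

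Our lower bound also draws on the mixture arguments of Robins et al. (2009), moment matching as in Zeng et al. (2024), and signed representations of exchangeable laws (Janson et al., 2016). To our knowledge, the exponent (1), its simultaneous attainment, and the smooth masking construction in Lemma 5 are new.

## B PROOFS FOR THE CERTIFICATE

### B.1 Concentration

**Lemma 1.** *(i) Let $S_i$ be independent extended-real variables and $\pi$ a fixed probability vector. With probability at least $1-e^{-x}$,*
$$\sup_t\Big|\sum_i\pi_i\{\mathbf 1(S_i\le t)-\Pr(S_i\le t)\}\Big|\le(4+\sqrt{x/2})\|\pi\|_2 .$$
*(ii) If $W$ is a sum of independent Bernoulli variables with mean $w$, each of the events $\sqrt W\ge\sqrt w+\sqrt x$ and $\sqrt W\le\sqrt w-\sqrt x$ has probability at most $e^{-x}$.*

*Proof.* Part (i) is Lemma 1 of Anonymous (2027), after an increasing transformation of the scores. It follows from symmetrization, Doob's inequality and McDiarmid's inequality. Part (ii) is the Chernoff bound together with $y\log(y/w)-y+w\ge(\sqrt y-\sqrt w)^2$. ∎

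**Lemma 2.** *If $N\ge1$, then with probability at least $1-\delta/4$ every stratum satisfies*
$$\frac1{2N}\le P(I)\le\frac2N,\qquad n_I\ge\frac{nP(I)}2\ge4,\qquad 2\le\frac{nQ(I)}2\le m_I\le2nQ(I).$$
*On this event, $\max_i\pi_i\le4B/n$.*

*Proof.* Put $k=n/N\ge30B\lambda\ge100$. The tie-breakers make the order atomless. Hence $P(I)$ is a sum of between $k-1$ and $k+2$ uniform spacings, and its tails are binomial tails. By Lemma 1(ii), each bound on $P(I)$ fails with probability at most $e^{-0.08k}$.

Given these bounds, $n_I$ and $m_I$ are binomial with means at least $k/(2B)$. Each of the three deviation bounds fails with probability at most $e^{-0.04k/B}\le e^{-\lambda}$. The total is at most $5Ne^{-\lambda}\le\delta/4$. Finally, $\pi_i\le4Q(I)/(nP(I))\le4B/n$. ∎

### B.2 Proof of Theorem 1: validity

The case $N=0$ is trivial, and it concerns only boundedly many $n$, so assume $N\ge1$. Let $P_I,Q_I$ be the conditional laws in stratum $I$. Define
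$$F^\circ(t)=\sum_IQ(I)P_Ih_t,\qquad b(t)=F^\circ(t)-F(t)=\sum_IQ(I)(P_I-Q_I)h_t .$$

**Sampling error.** Condition on the strata and on the stratum membership of every observation. The weights are then fixed, and the calibration scores are independent with distribution functions $P_Ih_t$. Lemma 1(i) compares $\widehat F$ with $F^*(t)=\sum_I(m_I/n)P_Ih_t$.

To compare $F^*$ with $F^\circ$, give each target point in $I$ an independent artificial score with distribution function $P_Ih_t$. Their empirical distribution function has mean $F^*$ given the memberships, and mean $F^\circ$ given only the strata. Apply Lemma 1(i) under both conditionings. Since $\|\pi\|_2\ge n^{-1/2}$, outside an event of probability $\delta/4$,
$$\sup_t|\widehat F(t)-F^\circ(t)|\le3c_\delta\|\pi\|_2 .\tag{5}$$

**Collision statistics.** Identify $E\in\mathcal D_j$ with the event $\{T\in E\}$, and set
$$A_j=\sum_{I}\sum_{E\in\mathcal D_j}\{P_I(E)-Q_I(E)\}^2,\qquad H_j(t)=\sum_I\sum_{E\in\mathcal D_j}\big(P_I[(h_t-P_Ih_t)\mathbf 1_E]\big)^2 .$$
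Given the strata and memberships, $W_j^+$ and $W_j^-$ are each sums of independent Bernoulli variables. Their means are $w_j$ and $w_j-A_j$, where $w_j=\sum_{I,E}\{P_I(E)^2+Q_I(E)^2\}$. By Lemma 1(ii), outside probability $4e^{-\lambda}$,
$$A_j\le\overline A_j\le A_j+8\sqrt{\lambda w_j}+4\lambda .\tag{6}$$

The mean of $V_j(t)$ is $H_j(t)$. Expanding its product gives four sums, each with terms $\mathbf 1\{S_I'\le t\}$. Here $S_I'$ is the maximum of two scores if $X_1\sim_jX_2$, and is $+\infty$ otherwise. By Lemma 1(i), outside probability $4e^{-\lambda}$,
$$\sup_tH_j(t)\le\overline H_j\le\sup_tH_j(t)+2(16+\sqrt{8\lambda})\sqrt N .\tag{7}$$
As $8j_{\max}e^{-\lambda}\le\delta/2$, the conclusions of Lemma 2 and (5)–(7) hold together with probability at least $1-\delta$. We work on this event.

**Bias.** A stratum contained in one interval of $\mathcal D_j$ contributes nothing to $A_j$ or $H_j$. A stratum meeting $p\ge2$ intervals straddles $p-1\ge p/2$ boundaries, and each boundary is straddled by at most one stratum. So at most $2^{j+1}$ pairs $(I,E)$ contribute. Cauchy–Schwarz gives
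$$\sum_{I,E}|P_I(E)-Q_I(E)|\le(2^{j+1}A_j)^{1/2},\qquad\sum_{I,E}\big|P_I[(h_t-P_Ih_t)\mathbf 1_E]\big|\le(2^{j+1}H_j(t))^{1/2}.\tag{8}$$

Let $h^{(j)}$ replace $h_t$ on each $\{T\in E\}$, $E\in\mathcal D_j$, by its value at one point of that set. The function $h^{(0)}$ is constant. By (2),
$$|h_t-h^{(j)}|\le L_02^{-js},\qquad|h^{(j)}-h^{(j-1)}|\le2L_02^{-js}.$$
Telescope up to level $j_*$ and use $Q(I)\le2B/N$, (6) and (8). This gives $|b(t)|\le R_X$.

For the other bound, $r\le B$ implies
$$|b(t)|\le B\sum_IP(I)\,P_I|h_t-P_Ih_t| .$$
Replacing $h_t$ by its $P_I$-average on each $E$ changes it by at most $L_02^{-js}$. Then (7), (8) and $P(I)\le2/N$ give $|b(t)|\le R_S$. Together with (5), this proves the band.

### B.3 Proof of Theorem 1: width

Lemma 2 gives $\|\pi\|_2\le2\sqrt{B/n}$. Let $\ell_I$ be the length of the range of $T$ in stratum $I$. Since $\sum_I\ell_I\le1$, concavity gives $\sum_I\ell_I^{\,p}\le N^{1-p}$ for $0\le p\le1$.

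On $\mathcal P_{\gamma,\beta'}$, within stratum $I$,
$$|dQ_I/dP_I-1|\le C\ell_I^{\,g},\qquad|h_t-P_Ih_t|\le C\ell_I^{\,s'},\tag{9}$$
where an infinite exponent means that the left side vanishes.

**Part (a).** By (9), $A_j\le CN^{1-2g_0}$ and $H_j(t)\le CN^{1-2s_0}$. Also $w_j\le2N$. Since $g_0,s_0\le1/4$, equations (6) and (7) give
$$\overline A_j\le C\lambda N^{1-2g_0},\qquad\overline H_j\le C\lambda N^{1-2s_0}.$$
Because $s<1/2$, the sum in $R_X$ is geometric. For all $j_*$ and $j$,
$$R_X\le C\{2^{-j_*s}+\sqrt\lambda\,2^{j_*(1/2-s)}N^{-1/2-g_0}\},\qquad R_S\le C\{2^{-js}+\sqrt\lambda\,2^{j/2}N^{-1/2-s_0}\}.$$
Choose $2^{j_*}\asymp N^{1+2g_0}$ and $2^j\asymp N^{(1+2s_0)/(1+2s)}$. Then $\min\{R_X,R_S\}\le C\sqrt\lambda N^{-s\kappa}$. Part (a) follows from $N\asymp n/\lambda$ and $s\kappa<3/4$.

**Part (b).** The set $\Phi(E)$ has diameter at most $C_d2^{-j/d}$, so $P(E)\le C2^{-j}$. Therefore $P_I(E)$ and $Q_I(E)$ are at most $Cp_j$, where $p_j=\min\{1,N2^{-j}\}$. Equations (6) and (9) now give
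$$\overline A_j\le C\{N^{1-2g_0}p_j+(\lambda Np_j)^{1/2}+\lambda\}.$$
Take $2^{j_*}\in(N^2/2,N^2]$. A level with $2^j\le N$ contributes at most $C\sqrt\lambda N^{-s-g_0}$ to $R_X$. A level with $N<2^j\le N^2$ contributes at most
$$C2^{-js}\{N^{-g_0}+\sqrt\lambda\,2^{j/4}N^{-1/2}\}\le C\sqrt\lambda\{N^{-s-g_0}+N^{-2s}\}.$$
There are $O(\log n)$ levels, and the remainder $2^{-j_*s}$ is $O(N^{-2s})$. Since $s+1/4\ge\min\{1/2,2s\}$, part (b) follows.

**Part (c).** Write $(P_I-Q_I)h_t=P_I[(1-dQ_I/dP_I)(h_t-P_Ih_t)]$. By (9),
$$|b(t)|\le\frac CN\sum_I\ell_I^{\,s'+g}\le CN^{-\min\{1,s'+g\}}.$$
Combine this with (5). ∎

### B.4 Proofs of Corollary 1 and Proposition 1

If $q$ is the $p$-quantile of $\widehat F$, with $0<p\le1$, then $\widehat F(q-)\le p\le\widehat F(q)$. The band and the continuity of $F$ give $|F(q)-p|\le\widehat\Delta$. Apply this with $p=\tau$ and $p=\tau+\widehat\Delta$. If the latter exceeds one, then $F(\widehat q^+)=1$ and the claim is immediate. ∎

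For Proposition 1, let $f(x)=\min\{1,L\,\mathrm{dist}(x,\mathrm{supp}\,\widehat P_\pi)^\beta\}$. This function is $\beta$-Hölder with constant $L$, and $\widehat P_\pi f=0$. Balls of radius $c'n^{-1/d}$ around the $n$ points have total $Q$-mass at most $1/2$ when $c'$ is small. Hence $Qf\ge cn^{-s}$. Replacing $f$ by its approximant bounds $Qf-\widehat P_\pi f$ by the left side of the proposition. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 Reduction to testing

We use laws in which a score is *easy*, distributed as $\mathrm{Unif}(0,1)$, or *hard*, distributed as $\mathrm{Unif}(1,2)$.

Consider a pooled experiment with $12n$ independent units. Each has a covariate $x\sim\mu$ and an outcome in $\{\text{target},\text{easy source},\text{hard source}\}$. The outcome probabilities are
$$o_0+u(x)o_1+v(x)o_2,\qquad o_0=(\tfrac12,\tfrac14,\tfrac14),\quad o_1=(1,-\tfrac12,-\tfrac12),\quad o_2=(0,1,-1).$$
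This defines a covariate-shift law with
$$r\propto\frac{1+2u}{1-2u},\qquad p(x):=\Pr(\text{easy}\mid X=x)=\frac12+\frac{2v}{1-2u}.$$
We always take $|u|,|v|\le a$, for a small constant $a\le1/16$ depending on $B,L,d$. Then $1/B\le r\le B$ and $|p-1/2|\le4|v|$.

Let $F_0$ be the $\mathrm{Unif}(0,2)$ distribution function and $\varphi=2\min\{F_0,1-F_0\}$. Then $h_t=F_0(t)+(p-\frac12)\varphi(t)$, so every $h_t$ inherits the Hölder bounds of $p$. Moreover,
$$F=F_0+\theta\varphi,\qquad\theta=\frac{G}{\int(\frac12+u)\,d\mu},\qquad G=\int v\,\frac{1+2u}{1-2u}\,d\mu .\tag{10}$$

With probability tending to one uniformly, the pooled sample contains at least $2n$ source and $n$ target units. The first such units have the law specified in Section 2. Given its type, a source score has a fixed distribution. It therefore suffices to compare laws of pooled covariates and outcomes.

**Lemma 3.** *Let $\Gamma_n\to0$. Suppose two priors on laws of this form in $\mathcal P$ give data mixtures whose total variation distance tends to zero. Suppose $\theta=o_p(\Gamma_n)$ under prior 0, while $\theta\le-\Gamma_n$ with probability tending to one under prior 1. There is $c_\tau>0$ such that, under prior 0:*

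- *a certificate has $\widehat\Delta\ge c_\tau\Gamma_n$ with probability at least $1-2\delta-o(1)$;*
- *a valid threshold has $F(\widehat q)\ge\tau+c_\tau\Gamma_n$ with probability at least $1-\delta-o(1)$.*

*Proof.* Put $\tau'=\tau$ for a valid threshold and $\tau'=\tau-\widehat\Delta$ for a certificate. The event
$$F_0(\widehat q)-\Gamma_n\varphi(\widehat q)\ge\tau'\tag{11}$$
depends only on the procedure's output. It has probability at least $1-\delta-o(1)$ under prior 1, and hence under prior 0.

Let $c=\min\{\tau,1-\tau\}/2$. If $|F_0(\widehat q)-\tau|\le c$, then $\varphi(\widehat q)\ge2c$. For a valid threshold, (11) therefore gives $F_0(\widehat q)\ge\tau+\min\{c,2c\Gamma_n\}$. Under prior 0, $\sup_t|F-F_0|=o_p(\Gamma_n)$, which proves the second claim.

For a certificate, intersect (11) with its coverage event under prior 0, on which $|F_0(\widehat q)-\tau|\le\widehat\Delta+o_p(\Gamma_n)$. Either $\widehat\Delta\ge c/2$, or $2\widehat\Delta\ge2c\Gamma_n-o_p(\Gamma_n)$. ∎

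### C.2 Proof of Theorem 3

Prior 0 is the single law with $\mu$ uniform and $u=v=0$. We give two alternatives.

First take $u=0$ and the constant $v=-an^{-1/2-\eta/2}$. The chi-square divergence per unit is $O(n^{-1-\eta})$, so the total variation tends to zero. Lemma 3 gives both conclusions with exponent $1/2$.

Next divide the cube into $K=m^d\asymp n^{2+\eta}$ equal cubes. On the cube centered at $z$, put
$$(u,v)=\sigma_z\psi(x)(a,-b),\qquad\psi(x)=(1-2m\|x-z\|_\infty)_+,\qquad b=aK^{-s},$$
with independent uniform signs $\sigma_z$. The function $p-1/2$ is bounded by $4b$ and is $Cbm$-Lipschitz. It is therefore $\beta$-Hölder with constant $Ca\le L$.

With probability tending to one, the pooled covariates occupy distinct cubes. On that event, averaging the signs gives exactly the null outcome law. The sign average of the integrand of $G$ is $-4ab\psi^2/(1-4a^2\psi^2)$. Thus $EG\le-cb$, while $\mathrm{Var}\,G\le Cb^2/K$. Lemma 3 applies with $\Gamma_n\asymp n^{-2s-s\eta}$, which gives exponent $2s$. ∎

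The null law lies in every $\mathcal P_{\gamma,\beta'}$. The first alternative therefore also proves Theorem 2 when $s\kappa\ge1/2$. From now on, assume $s\kappa<1/2$.

### C.3 Blocks and a rough alternative

Fix $\epsilon>0$ small enough that $s\kappa+\epsilon<1/2$ and $\epsilon<\eta$. Fix an integer $k>1/\epsilon$. Constants below may depend on $k,a,d$.

Divide the cube into $K_0=m^d\asymp n^{1+\epsilon}$ equal blocks, each of pooled mass $1/K_0$. In the concentric half-size cube of each block, place a regular grid of $J\asymp n^\epsilon K_0^{\kappa-1}$ sites. Put $K=K_0J$ and $b=aK^{-s}$.

Within a block, the grid spacing is $K^{-1/d}/2$. Sites in different blocks are at least $1/(2m)$ apart. The definition of $\kappa$ gives
$$\frac1J\le Cn^{-\epsilon}K_0^{-2g_0},\qquad\frac{b^2}J\le Cn^{-\epsilon}K_0^{-2s_0},\qquad b\ge cn^{-s\kappa-\epsilon}.\tag{12}$$

A *block model* $\nu$ is a law on pairs (site, outcome), specified by site probabilities and values $(u_z,v_z)$. Write $G(\nu)$ for the integral in (10) under those site probabilities. For a measure $\Pi$ on block models, write
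$$\mathsf T(\Pi)=\int\nu^{\otimes k}\,d\Pi(\nu).$$
When $\Pi$ is a prior, this is the law of $k$ observations from one block. We use three priors.

- $\Pi_{\rm flat}$: the sites have equal probability and $u=v=0$.
- $\Pi_{\rm heavy}$: draw $k$ sites independently and uniformly, use their empirical law, and set $u=v=0$.
- $\Pi_{\rm rough}$: the sites have equal probability. Independently at each site, draw uniform signs $\sigma_1,\dots,\sigma_k$ and set
$$u=\frac ak\sum_{l=1}^k\sigma_l,\qquad v=-b\prod_{l=1}^k\sigma_l .$$

The quantity $E[(\prod_l\sigma_l)(\sum_l\sigma_l)^i]$ counts sequences of length $i$ in which every index occurs an odd number of times. It is nonnegative, vanishes for $i<k$, and equals $k!$ for $i=k$. Expanding $(1+2u)/(1-2u)=1+2\sum_{i\ge1}(2u)^i$ gives
$$\int G\,d\Pi_{\rm rough}\le-c_1b,\qquad c_1=2^{k+1}k!(a/k)^k .\tag{13}$$
The same count, with the symmetry of $u$, shows that
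$$|E\,u^iv^j|\le a^ib^j\,\mathbf 1\{i\text{ and }j\text{ are even}\}\qquad(i+j\le k).\tag{14}$$

Expanding the outcome probabilities gives
$$\mathsf T(\Pi_{\rm rough})=J^{-k}\sum_{y}\sum_{\omega\in\{0,1,2\}^k}\mathsf m(y,\omega)\bigotimes_{l=1}^k(\delta_{y_l}\otimes o_{\omega_l}).\tag{15}$$
Here $y$ ranges over $k$-tuples of sites, and $\mathsf m(y,\omega)=\prod_zE\,u^{i_z}v^{j_z}$. The integers $i_z$ and $j_z$ count the indices $l$ with $y_l=z$ and with $\omega_l=1$ and $\omega_l=2$, respectively.

Call coordinate 1, which is $u$, *saturated* if $g\ge1/4$. Call coordinate 2, which is $v$, saturated if $s'\ge1/4$. Split (15) as
$$\mathsf T(\Pi_{\rm rough})=\mathsf T(\Pi_{\rm flat})+\mathsf T_{\rm sat}+\mathsf T_{\rm rest}.$$
The first term is $\omega=0$. The second collects all $\omega$ containing a saturated coordinate, and the third contains the others.

### C.4 Masking the alternative

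Saturated terms are hidden by the sampling noise of heavy atoms.

**Lemma 4.** *Pointwise, $|\mathsf T_{\rm sat}|\le Cn^{-1/2-\epsilon}\,\mathsf T(\Pi_{\rm heavy})$.*

*Proof.* By (14), a nonzero term with $\omega\ne0$ requires a repeated site. So $y$ has $D\le k-1$ distinct sites. Under $\Pi_{\rm heavy}$, the first $D$ sites drawn equal these with probability $J^{-D}$. Hence
$$\mathsf T(\Pi_{\rm heavy})(y,\cdot)\ge k^{-k}J^{-D}o_0^{\otimes k}\ge k^{-k}J^{1-k}o_0^{\otimes k}.$$
The entries of $o_1$ and $o_2$ are at most four times those of $o_0$ in absolute value. Relative to $\mathsf T(\Pi_{\rm heavy})$, a term containing coordinate 1 is therefore at most $C/J$. A term containing coordinate 2 is at most $Cb^2/J$. If that coordinate is saturated, (12) bounds the ratio by $Cn^{-\epsilon}K_0^{-1/2}$. There are at most $3^k$ terms. ∎

The other terms can be reproduced exactly by smooth models. For a site $z$ in the support of a block model, let $\varrho_z$ be the smaller of $1/m$ and the distance to the rest of that support. Call the model *smooth* if its saturated coordinates vanish and its unsaturated coordinates satisfy
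$$|u_z|\le a\varrho_z^\gamma,\qquad|v_z|\le a\varrho_z^{\beta'}.$$
The flat and heavy models are smooth.

**Lemma 5.** *There are nonnegative measures $\Xi_+,\Xi_-$ on smooth block models, of equal total mass $\xi_n\to0$, such that*
$$\mathsf T_{\rm rest}=\mathsf T(\Xi_+)-\mathsf T(\Xi_-),\qquad\int G\,d\Xi_+=\int G\,d\Xi_-=0 .$$

*Proof.* **Representation.** Fix a term $(y,\omega)$ of $\mathsf T_{\rm rest}$, and compute the radii $\varrho_z$ from the distinct sites of $y$. Set $t_l=a\varrho_{y_l}^\gamma$ if $\omega_l=1$, and $t_l=a\varrho_{y_l}^{\beta'}$ if $\omega_l=2$. For these indices, substitute
$$o_{\omega_l}=t_l^{-1}\{(o_0+t_lo_{\omega_l})-o_0\}.$$
The term becomes a signed combination of at most $2^k$ products $\nu_1\otimes\dots\otimes\nu_k$. Each $\nu_l$ is a probability law concentrated on the site $y_l$.

The tensor $\mathsf T_{\rm rest}$ is invariant under permutations of its $k$ factors, so we may symmetrize every product. Inclusion–exclusion gives the polarization identity
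$$\mathrm{Sym}(\nu_1\otimes\dots\otimes\nu_k)=\frac1{k!}\sum_{\emptyset\ne U\subseteq[k]}(-1)^{k-|U|}|U|^k\Big(\frac1{|U|}\sum_{l\in U}\nu_l\Big)^{\otimes k}.$$
Each average on the right is smooth. Indeed, averaging preserves the bounds on $u_z$ and $v_z$, and removing sites only increases the radii. Thus $\mathsf T_{\rm rest}=\mathsf T(\Xi)$ for a signed measure $\Xi$ on smooth models, with
$$\|\Xi\|\le C\sum_\omega J^{-k}\sum_y|\mathsf m(y,\omega)|\prod_{l:\,\omega_l\ne0}t_l^{-1},\tag{16}$$
where $\omega$ ranges over the patterns in $\mathsf T_{\rm rest}$.

**Total variation.** Put $R_z=(m\varrho_z)^{-d}\in[1,2^dJ]$. Then $\varrho_z^{-\gamma}=(K_0R_z)^g$ and $\varrho_z^{-\beta'}=(K_0R_z)^{s'}$.

Group the tuples $y$ by their pattern of equalities. If there are $D$ distinct sites with multiplicities $n_z$, write $J^{-k}=J^{-D}\prod_zJ^{-(n_z-1)}$. Call a site active if $i_z+j_z>0$. By (14), we need only consider even $i_z,j_z$, so an active site has $i_z+j_z=2p$ with $p\ge1$ and $n_z\ge2p$.

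Only unsaturated coordinates occur, and their exponents $g$ or $s'$ are below $1/4$. Omitting any factor for an absent coordinate, an active site contributes at most
$$CJ^{-(2p-1)}(K_0R_z)^{gi_z+s'j_z}b^{j_z}
\le C\Big(\frac{K_0^{2g}}J\Big)^{i_z/2}\Big(\frac{b^2K_0^{2s'}}J\Big)^{j_z/2}J^{-(p-1)}R_z^{p/2}
\le Cn^{-\epsilon}R_z^{1/2}.$$
The last step uses (12) and $R_z\le2^dJ$. An inactive site contributes at most $1\le R_z^{1/2}$, and at least one site is active. Hence (16) gives
$$\|\Xi\|\le Cn^{-\epsilon}\max_{D\le k}J^{-D}\sum_{z_1,\dots,z_D\text{ distinct}}\ \prod_{i=1}^DR_{z_i}^{1/2}.\tag{17}$$

For $D=1$ the product equals one. For $D\ge2$, join each site to its nearest neighbor, breaking ties by a fixed order on unordered pairs. The resulting undirected graph is a forest, and each edge is chosen by at most its two endpoints. Therefore
$$\prod_iR_{z_i}^{1/2}\le\prod_{\text{edges }\{z,z'\}}R_{zz'},\qquad R_{zz'}=\max\{1,(m\|z-z'\|)^{-d}\}.$$
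For each $z$, summation over the grid gives $J^{-1}\sum_{z'\ne z}R_{zz'}\le C\log(2J)$. Sum over the boundedly many forests on $D$ labeled vertices, removing one leaf at a time. Then (17) yields
$$\|\Xi\|\le Cn^{-\epsilon}\{\log(2J)\}^k\to0 .$$

**Centering.** By (14), $\mathsf T_{\rm rest}$ is unchanged when $o_2$ is replaced by $-o_2$. We may therefore average $\Xi$ with its image under $v\mapsto-v$. Its positive and negative parts $\Xi_\pm$ are then invariant under this map. Since $G$ is odd in $v$, both integrals of $G$ vanish.

Finally, the entries of $o_1$ and of $o_2$ sum to zero. So $\mathsf T_{\rm rest}$, and hence $\Xi$, has total mass zero. ∎

### C.5 Proof of Theorem 2

For large $n$, draw the blocks independently from one of the priors
$$\Pi_0=\tfrac12\Pi_{\rm flat}+\tfrac12\Xi_++\tfrac12(1-\xi_n)\Pi_{\rm heavy},\qquad
\Pi_1=\tfrac12\Pi_{\rm rough}+\tfrac12\Xi_-+\tfrac12(1-\xi_n)\Pi_{\rm heavy}.$$

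**Membership.** Under $\Pi_0$, all blocks are smooth. Any two distinct support points, in the same block or not, satisfy $\varrho_z,\varrho_{z'}\le2\|z-z'\|$. An unsaturated coordinate therefore gives
$$|u_z-u_{z'}|\le Ca\|z-z'\|^\gamma\qquad\text{or}\qquad|p(z)-p(z')|\le Ca\|z-z'\|^{\beta'}.$$
A saturated coordinate makes $r$, or $p$, constant. Since $\varrho_z\le1$ and $\beta'\ge\beta$, the function $p$ is also $\beta$-Hölder with constant $Ca$. Extend $r$ and $p$ to the cube by McShane's formula and truncate to their ranges. For small $a$, the law belongs to $\mathcal P_{\gamma,\beta'}$.

Under $\Pi_1$, a rough site has $|p-1/2|\le4aK^{-s}$ and lies at least $K^{-1/d}/2$ from every other site. The same argument shows that the law belongs to $\mathcal P$.

**Indistinguishability.** Lemmas 4 and 5 give
$$|\mathsf T(\Pi_1)-\mathsf T(\Pi_0)|=\tfrac12|\mathsf T_{\rm sat}|\le Cn^{-1/2-\epsilon}\,\mathsf T(\Pi_0).$$
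This pointwise inequality passes to all marginals.

The block counts have the same multinomial law under both priors. Some count exceeds $k$ with probability at most
$$K_0(12n/K_0)^{k+1}\le Cn^{1-\epsilon k}\to0 .$$
Given counts at most $k$, the data in different blocks are independent, with laws that are marginals of $\mathsf T(\Pi_0)$ or $\mathsf T(\Pi_1)$. At most $12n$ blocks are occupied. The conditional chi-square divergence is therefore at most
$$(1+Cn^{-1-2\epsilon})^{12n}-1\to0 .$$
Hence the total variation distance between the data mixtures tends to zero.

**Separation.** The quantity $G$ in (10) is an average of $K_0$ independent bounded block contributions. By Lemma 5 and (13), its mean is zero under $\Pi_0$ and at most $-c_1b/2$ under $\Pi_1$. Its standard deviation is $O(K_0^{-1/2})$, which is $o(b)$ by (12) and the choice of $\epsilon$. The denominator in (10) lies in $[1/4,3/4]$.

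Lemma 3 now applies with $\Gamma_n=c_1b/4\ge cn^{-s\kappa-\epsilon}$. Since $\epsilon<\eta$, we have $c_\tau\Gamma_n\ge n^{-\rho-\eta}$ for large $n$. The supremum of a probability over $\mathcal P_{\gamma,\beta'}$ is at least its average under prior 0, which proves both statements. ∎
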